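# Beyond Waypoints: When Shared Prompts Can Follow the Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Updating the prompts of a frozen transformer moves the features of all images at once, usually along a route longer than the straight one. Zheng et al. (2026) computed this extra action for a head with a common query and certified it through an unreachable midpoint. We ask whether unreachable waypoints are the only obstruction. Our setting allows image-dependent queries, arbitrary content, mixed heads, LayerNorm, and prompts at every layer. We prove a **lifting theorem**: if each point of a curve of attention outputs is produced by some probability measure on prompt tokens, then a continuous path of $m$ ordinary tokens follows the curve with almost the same action. The measures may vary arbitrarily along the curve. Consequently, a gap survives the refinement of prompts exactly when one waypoint fails a **linear feasibility test**. If every waypoint passes, the gap is $O(1/\log m)$, uniformly over datasets and endpoints. This **logarithmic rate is sharp**, even when an ordinary prompt reaches every waypoint exactly. No polynomial rate holds for standard prefix tuning either.

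## 1 Introduction

Prompt tuning adapts a frozen model through a few tokens that all inputs share (Li & Liang, 2021; Jia et al., 2022). Replacing one prompt by another during deployment therefore moves every representation. Zheng et al. (2026) proposed measuring this motion by its kinetic action and comparing it with the straight path. For a scalar head with a common query and zero content values, they found the exact minimum and showed that three distinct content normalizers force a gap.

Their exact analysis uses two aggregates shared by all images. In a vision transformer, this description fails after the first block, because queries then depend on the image. What remains is a one-sided certificate: an unreachable midpoint forces a gap. The converse is unclear. Every point of a path might be reachable while neighboring points need unrelated prompts, and switching between those prompts moves the features too. We therefore ask: *do reachable waypoints make a reachable path, and how many tokens does it take?*

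We answer both parts. Once the attention outputs of all layers are prescribed, the equations for the prompt are linear in its token distribution. Prompts for nearby waypoints can thus be averaged. Averaging introduces an error because each image weights these prompts by its own normalizers. At a prescribed time scale, the resulting velocity error can be of order one. Its square is nevertheless **summable over scales**, so one of the roughly $\log m$ scales that $m$ tokens resolve has squared error $O(1/\log m)$. A dataset with normalizer fluctuations at all these scales shows that no construction does better.

We make three contributions. ① For deep-prompted transformers, we show that the minimum action approaches that of a **geodesic problem with linear membership conditions**, which makes waypoint certificates complete. ② We determine the **worst-case gap under pointwise reachability**, which is $\Theta(1/\log m)$. ③ We prove a **polylogarithmic lower bound for standard prefix tuning**, where keys and values are chosen freely from convex sets.

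## 2 Related Work

**Prompt reachability and prompt paths.** Prompt theory mainly describes attainable outputs (Petrov et al., 2024; Hu et al., 2025), often by treating tokens as a measure (Sander et al., 2022; Meyer et al., 2026). He & Yu (2026) study the normalization mass that attention outputs conceal, and Ataei (2026) clears the attention denominator for certification. The closest work is Zheng et al. (2026), from which we take the action problem and the waypoint lower bound. We prove the converse to that bound and quantify it. Tan et al. (2026) lift logit paths to activation shifts when the stacked Jacobian has full row rank. We need no rank condition, and the number of images is unrestricted. Mode connectivity seeks low-loss paths (Garipov et al., 2018; Shevchenko & Mondelli, 2020), and Tan et al. (2023) search for such paths numerically as geodesics.

**Selection, smoothing, and sampling.** Approximate continuous selection from convex fibers is classical (Cellina, 1969), but it does not control action. Our smoothing estimate combines a commutator in the style of Constantin et al. (1994) with a paraproduct bound (Coifman & Meyer, 1978). Choosing a good scale by averaging follows the pattern of Bourgain (1987). Our passage from measures to tokens is a moving version of Maurey's sampling argument (Pisier, 1981). We prove the forms of these estimates that we use.

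## 3 Preliminaries

### 3.1 Deep prompts and the attainable family

There are $N$ images, indexed by $i$, and $m\ge2$ prompt tokens, indexed by $j$. A *site* $a$ is a choice of layer, head, and content position. A token $p$ lies in a compact metric space $\Omega$ and supplies a key $k_a(p)$ and a value $v_a(p)$ to every site. This covers prefix tuning and VPT-Deep, where $p$ collects one prompt embedding from each layer.

We identify a prompt $P\in\Omega^m$ with $\pi_P=m^{-1}\sum_j\delta_{p_j}$. A *mixed prompt* is any probability measure $\pi$ on $\Omega$, and $\pi(\phi)=\int\phi\,d\pi$. The output at a site is

$$
z_{i,a}=\frac{A_{i,a}+\pi(e^{q_{i,a}\cdot k_a}v_a)}{Z_{i,a}+\pi(e^{q_{i,a}\cdot k_a})}.\tag{1}
$$

The query $q_{i,a}$, content normalizer $Z_{i,a}>0$, and content numerator $A_{i,a}$ depend on the image and on its outputs at earlier layers. Both content sums have been divided by the total prompt weight $\gamma>0$. Plain attention has $\gamma=m$. Holding $\gamma$ fixed instead refines a prompt into more, lighter tokens. All our bounds are independent of $\gamma$.

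The *trace* $F_i(\pi)\in\mathbb R^n$ lists the outputs at all sites. Smooth readouts, such as the final CLS feature, may be appended. Put $F=(F_i)_{i\le N}$ and $\|z\|_N^2=N^{-1}\sum_i|z_i|^2$. The attainable family is $\mathcal M=\{F(\pi):\pi\text{ a mixed prompt}\}$.

### 3.2 Action and the two gaps

For an $H^1$ curve $g$ on $[0,1]$, define its action and excess by

$$
\mathcal A[g]=\int_0^1\|\dot g\|_N^2\,dt,\qquad
\mathcal R[g]=\mathcal A[g]-\|g(1)-g(0)\|_N^2=\int_0^1\|\dot g-(g(1)-g(0))\|_N^2\,dt .
$$

These are the paired quantities of Zheng et al. (2026, Appendix G.1). They show that $\mathcal A$ equals the Wasserstein action of the empirical feature law, and that $\mathcal R$ is the Wasserstein excess on their positive scalar branch.

Fix prompts $P_0,P_1$. A *prompt path* is a Lipschitz curve $P_t\in\Omega^m$ joining them. Set

$$
\mathcal G=\inf_{P_\cdot}\mathcal R[F(P_\cdot)],\qquad
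\mathcal G_{\rm mix}=\inf\{\mathcal R[g]:g(t)\in\mathcal M\text{ for all }t,\ g(0)=F(P_0),\ g(1)=F(P_1)\}.
$$

The second problem imposes no relation between the measures used at different times. The *waypoints* are $\bar z(t)=(1-t)F(P_0)+tF(P_1)$, and their separation is $\rho=\max_t\operatorname{dist}_N(\bar z(t),\mathcal M)$.

### 3.3 Regular prompt systems

A system is *$B$-regular* if there are a convex body $U\subset\{z\in\mathbb R^n:|z|\le B\}$ and maps $\Phi_i:U\times\Omega\to\mathbb R^n$ with the following properties. We write $\Phi_i(z,\pi)=\pi(\Phi_i(z,\cdot))$.

- **(A1)** Any two tokens are joined by a $1$-Lipschitz curve $[0,1]\to\Omega$.
- **(A2)** $\Phi_i$ and $D_z\Phi_i$ are bounded by $B$ and are $B$-Lipschitz in each argument.
- **(A3)** For every $\pi$, we have $F_i(\pi)\in U$ and $\Phi_i(F_i(\pi),\pi)=0$. Moreover, $|z-z'|\le B|\Phi_i(z,\pi)-\Phi_i(z',\pi)|$ for all $z,z'\in U$.

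In upper bounds, $C$ depends only on $B$ and $n$. In lower bounds, $c,C>0$ are absolute. Constants may change from line to line.

## 4 Method: Lifting Waypoints to Prompt Paths

### 4.1 Frozen transformers are regular

**Proposition 4.1 (Linear equations for the prompt).** *Fix a pre-LayerNorm transformer with smooth activations, positive LayerNorm epsilon, a fixed number of content tokens, and inputs in a bounded set. Let its deep prompt embeddings, or its prefix keys and values, range over a compact convex set. After rescaling the token metric, the system is $B$-regular, with $B$ independent of $m$, $\gamma$, $N$, and the images.*

The maps $\Phi_i$ come from clearing the denominators in (1). Each layer depends only on earlier layers, which gives (A3). Appendix A contains the proof.

### 4.2 Reachable waypoints can be joined

**Theorem 4.2 (Lifting with nearly no loss of action).** *Consider a $B$-regular system and $2\le\lambda\le m$. Let $g$ be an $H^1$ curve in $U^N$ from $F(P_0)$ to $F(P_1)$, with $\operatorname{dist}_N(g(t),\mathcal M)\le1/\lambda$ for all $t$. There is a prompt path such that*

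$$
\mathcal R[TF(P_\cdot)]^{1/2}\le\mathcal R[Tg]^{1/2}+C\left(\frac{1+\mathcal A[g]}{\log\lambda}\right)^{1/2}\tag{2}
$$

*for every linear contraction $T$ of $\mathbb R^n$, applied image by image.*

Taking $T$ to select a readout controls the final features. The path has exactly the prescribed endpoints and uses no extra tokens or gates.

The construction has three steps. We choose a mixed prompt for each time, average these choices at a suitable time scale, and let tokens move between samples of the averages at staggered times. Appendix B gives the proof.

### 4.3 Waypoint certificates are complete

**Corollary 4.3 (Characterization of the gap).** *Every $B$-regular system and endpoint pair satisfy the following.*

*(a)* $\sqrt{\mathcal G_{\rm mix}}\le\sqrt{\mathcal G}\le\sqrt{\mathcal G_{\rm mix}}+C/\sqrt{\log m}$.

*(b)* $\mathcal G_{\rm mix}\ge4\rho^2$. *If $\rho\le1/2$, then, with $1/0=\infty$,*

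$$
\mathcal G_{\rm mix}\le\frac{C}{\log(1/\rho)},\qquad
\mathcal G\le\frac{C}{\log\min\{m,1/\rho\}}.\tag{3}
$$

*(c)* $\mathcal G_{\rm mix}>0$ *if and only if there are $t\in[0,1]$ and $y_1,\dots,y_N\in\mathbb R^n$ such that*

$$
\sum_i\langle y_i,\Phi_i(\bar z_i(t),p)\rangle>0\qquad\text{for every }p\in\Omega.\tag{4}
$$

Thus $\mathcal G_{\rm mix}$ is exactly the part of the gap that survives refinement of the prompts. Whenever it is positive, an inequality about a single time and a single token witnesses this. The three-normalizer gap of Zheng et al. is of this persistent kind, since mixed prompts remain in their cone.

### 4.4 The logarithm is necessary

**Theorem 4.4 (Sharp rate).** *There are absolute constants $B,c>0$ with the following properties.*

*(a) For every large $m$, there is a $B$-regular scalar head, with a dataset and endpoints, for which every waypoint is produced exactly by an $m$-token prompt, yet $\mathcal G\ge c/\log m$.*

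*(b) For every large $\lambda$ and every $m\ge2$, there is a $B$-regular scalar instance with $\rho\le1/\lambda$ and $\mathcal G\ge c/\log\lambda$.*

Together with (3), this shows that the worst gap among instances with $\rho\le1/\lambda$ has order $1/\log\min\{m,\lambda\}$. In particular, $\exp(\Theta(1/\varepsilon))$ tokens are necessary and sufficient to guarantee gap $\varepsilon$ from reachable waypoints.

The example spreads normalizer fluctuations over about $\log m$ scales. Averaging at any of these scales disturbs some of the images. Switching more finely makes the motion of individual tokens too costly. Appendix C.1 gives the construction.

### 4.5 Free keys and values do not give a polynomial rate

The token set in Theorem 4.4 is not convex. The next result shows that slow convergence does not depend on that feature.

**Theorem 4.5 (Standard prefix tuning).** *There are absolute constants $B,c>0$ such that, for every large $m$ and every $\varepsilon>0$, some $B$-regular scalar instance has*

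$$
\mathcal G_{\rm mix}\le\varepsilon,\qquad \mathcal G\ge\frac{c}{\log^5m}.
$$

*Its keys range over a simplex, its values range independently over $[-1,2]$, and all prompt logits lie in $[-1,1]$.*

The proof, in Appendix C.2, uses queries of many small amplitudes. Their outputs reveal linear statistics of the keys, which free values cannot conceal.

## 5 Analysis of the Assumptions

**Waypoints must include the attention outputs.** Reachability of a readout alone is insufficient. Take one image and two heads with query $1$, key $p\in[0,\log4]$, value $0$, and contents $(Z,A)=(1,1)$ and $(4,-4)$. With $\kappa=\pi(e^p)$, their sum is $1/(1+\kappa)-4/(4+\kappa)$. It equals $-3/10$ at both $\kappa=1$ and $\kappa=4$, so the straight readout path is one reachable point. Every prompt path between these endpoints crosses $\kappa=2$, where the sum is $-1/3$. Its readout excess is at least $1/225$ for every $m$.

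**The rates are worst-case statements.** The upper constant can grow exponentially with the logit bound and the depth. The lower-bound examples have bounded logits and values, but their key dimension and dataset grow with $m$. Particular models may converge faster.

**Two cases remain open.** For standard prefix tuning, our bounds leave the power of $\log m$ between $1$ and $5$. For VPT-Shallow, they apply only to the first block, because prompt states in later blocks depend on the image and on one another.

## 6 Conclusion

In deep-prompted transformers, an unreachable waypoint of the trace is the only obstruction that survives refinement of the prompts, and a linear test detects it. Finite prompts face a second cost, that of switching between reachable waypoints. No test of individual waypoints sees this cost, and its worst-case size is $\Theta(1/\log m)$.

### Reproducibility statement

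All results are proved in the appendices. None relies on an experiment or a numerical computation.

# Technical Appendices

## A Regularity of frozen transformers

**Proof of Proposition 4.1.** Scale the token norm so that $\Omega$ has diameter at most one. Segments then give (A1). Fix an image and group its outputs by layer as $z=(z^1,\dots,z^L)$. All content and prompt values lie in a fixed ball, and so do the attention outputs. Let $U$ be the product of these balls.

The content states entering layer $\ell$ are obtained from the image and $z^{<\ell}$ by projections, residual additions, LayerNorm, and MLPs. They have no other dependence on the prompt. For a site $a$ in this layer, $q_a$, $\log(\gamma Z_a)$, and $A_a/Z_a$ are therefore smooth functions of $z^{<\ell}$. Their $C^2$ norms on $U$ are bounded uniformly over the inputs. The same holds, uniformly in $\gamma$, for $\alpha_a=Z_a/(1+Z_a)$, which is the logistic function of $\log Z_a$. Define

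$$
\Phi_a(z,p)=\alpha_a\,(z_a-A_a/Z_a)+(1-\alpha_a)\,e^{q_a\cdot k_a(p)}(z_a-v_a(p)).\tag{5}
$$

Then (A2) holds, and $\Phi_a(z,\pi)=0$ is equation (1).

If $\beta$ bounds the absolute prompt logits, the coefficient of $z_a$ in $\Phi_a(z,\pi)$ is at least $e^{-\beta}$. All other dependence is on $z^{<\ell}$. Hence, with $B_0$ depending only on the model,

$$
|z^\ell-z'^\ell|\le B_0\big(|\Phi(z,\pi)-\Phi(z',\pi)|+|z^{<\ell}-z'^{<\ell}|\big).
$$

Induction on $\ell$ gives (A3). A smooth readout $\psi$ is one more layer, with equation $z^{L+1}-\psi(z^{\le L})=0$. ∎

For a single scalar head, (5) shows that $B$ is absolute under three conditions: (A1) holds, $A/Z$ is bounded by an absolute constant, and the prompt logits and values have absolute bounds and Lipschitz constants. This applies to both heads in Appendix C.

## B Proof of the lifting theorem

Condition (A3) gives

$$
|F_i(\pi)-z|\le B|\Phi_i(z,\pi)|,\qquad \|D_z\Phi_i(z,\pi)^{-1}\|\le B\qquad(z\in U).\tag{6}
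$$

Taking $z=F_i(\pi')$ shows that $F$ is weakly continuous, so $\mathcal M$ is compact. It also shows that moving all tokens at once along the curves in (A1) has action at most $B^4$.

### B.1 The smoothing error is summable over scales

Let $K_\sigma$ be the centered Gaussian density of variance $\sigma$, and write $H_\sigma u=K_\sigma*u$. We use

$$
K_\sigma+\sqrt\sigma\,|\dot K_\sigma|\le CK_{2\sigma},\qquad \|\partial_tH_\sigma u\|_2\le\sigma^{-1/2}\|u\|_2 .
$$

The next lemma concerns one image, whose index we omit.

**Lemma B.1.** *Let $g:\mathbb R\to U$ be absolutely continuous, with $\dot g\in L^2$ compactly supported. Let $s\mapsto\pi_s$ be a step function with finitely many steps. Put*

$$
e(s)=\Phi(g(s),\pi_s),\quad g_\sigma=H_\sigma g,\quad \pi_t^\sigma=\int K_\sigma(t-s)\pi_s\,ds,\quad G_\sigma(t)=F(\pi^\sigma_t).
$$

*There are functions $Q_\sigma\ge0$ such that*

$$
|\dot G_\sigma-\dot g_\sigma|\le Q_\sigma+C\sigma^{-1/2}H_{2\sigma}|e|,\qquad
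\int_0^\infty\|Q_\sigma\|_2^2\,\frac{d\sigma}{\sigma}\le C\|\dot g\|_2^2 .
$$

**Reduction to a commutator.** Define

$$
S(s)=D_z\Phi(g(s),\pi_s),\qquad S_\sigma=H_\sigma S,\qquad R_\sigma=H_\sigma(Sg)-S_\sigma g_\sigma,
$$

$$
O_\sigma(t)=\int K_{2\sigma}(t-s)|g(s)-g(t)|^2\,ds .
$$

Fix $t$ and $\sigma$, and let $\delta=O_\sigma(t)+H_{2\sigma}|e|(t)$. By (6), (A2), and $|e|\le B$, both $G_\sigma(t)$ and $g_\sigma(t)$ lie within $C\sqrt\delta$ of $g(t)$. For either of these points $z$, it follows that $\int K_{2\sigma}(t-s)|z-g(s)|^2ds\le C\delta$.

Taylor's formula gives

$$
\Phi(z,\pi_s)=e(s)+S(s)(z-g(s))+O(|z-g(s)|^2).\tag{7}
$$

Averaging (7) at $z=g_\sigma(t)$ yields $\Phi(g_\sigma,\pi^\sigma_t)=-R_\sigma+O(\delta)$. Thus $|G_\sigma-g_\sigma|\le C(|R_\sigma|+\delta)$ by (6).

Let $J=D_z\Phi(G_\sigma,\pi^\sigma_t)$. Differentiate $\Phi(G_\sigma,\pi_t^\sigma)=0$ and use (7) at $z=G_\sigma(t)$:

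$$
J\dot G_\sigma=\partial_tH_\sigma(Sg)-\dot S_\sigma G_\sigma+O(\delta/\sqrt\sigma).
$$

We also have $J=S_\sigma+O(\sqrt\delta)$ and $|\dot g_\sigma|\le C\sqrt{\delta/\sigma}$. Therefore

$$
J(\dot G_\sigma-\dot g_\sigma)=\dot R_\sigma-\dot S_\sigma(G_\sigma-g_\sigma)+O(\delta/\sqrt\sigma).
$$

Since $\|J^{-1}\|\le B$ and $\|\dot S_\sigma\|\le C/\sqrt\sigma$, the first claim holds with

$$
Q_\sigma=C\big(|\dot R_\sigma|+\sigma^{-1/2}|R_\sigma|+\sigma^{-1/2}O_\sigma\big).
$$

**The oscillation term.** Let $M$ be the uncentered maximal function of $|\dot g|$. The Hardy–Littlewood theorem states that $\|M\|_2\le C\|\dot g\|_2$ (Stein, 1970). As $|g(s)-g(t)|\le|s-t|M(t)$, we have $O_\sigma\le\min\{4B^2,2\sigma M^2\}$. Hence

$$
\int_0^\infty O_\sigma(t)^2\,\frac{d\sigma}{\sigma^2}\le16B^2M(t)^2 .
$$

Integrating in $t$ bounds this part of $Q_\sigma$.

**The commutator terms.** Working entry by entry, we may take $S$ and $g$ scalar. Put $u_r=\dot g_r$ and $\varphi(r)=\|\dot S_ru_r\|_2$. The heat equation and integration by parts give

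$$
\frac d{dr}\int S_r^2u_r^2
=-\int\big(\dot S_r^2u_r^2+4S_r\dot S_ru_r\dot u_r+S_r^2\dot u_r^2\big)
\le-\tfrac12\varphi(r)^2+7B^2\|\dot u_r\|_2^2 .
$$

Also $\frac d{dr}\|u_r\|_2^2=-\|\dot u_r\|_2^2$. Integrating both relations in $r$ gives

$$
\int_0^\infty\varphi(r)^2\,dr\le16B^2\|\dot g\|_2^2.\tag{8}
$$

Differentiating $H_{\sigma-r}(S_rg_r)$ in $r$ shows that $R_\sigma=\int_0^\sigma H_{\sigma-r}(\dot S_ru_r)\,dr$. Consequently,

$$
\|\dot R_\sigma\|_2+\sigma^{-1/2}\|R_\sigma\|_2\le2\int_0^1\frac{\sqrt\sigma\,\varphi(\sigma v)}{\sqrt{1-v}}\,dv .
$$

By Minkowski's inequality, the $L^2(d\sigma/\sigma)$ norm of the right side is at most

$$
2\|\varphi\|_2\int_0^1\frac{dv}{\sqrt{v(1-v)}}=2\pi\|\varphi\|_2 .
$$

Now (8) completes the proof. ∎

### B.2 Ordinary tokens follow a smooth measure path

Below, $\|\cdot\|_1$ is the total variation norm and $\|u\|_*^2=\int_0^1\|u(t)\|_N^2\,dt$.

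**Lemma B.2.** *Let $m\ge16$, let $K\ge2$ be an integer, and let $0<\Lambda\le K$. Suppose $\pi_t$ is a $C^2$ path of probability measures on a finite subset of $\Omega$, with $\|\ddot\pi_t\|_1\le\Lambda$ and $\|\pi_b-\pi_{P_b}\|_1\le\Lambda/K^2$ for $b=0,1$. Then some prompt path satisfies*

$$
\|\partial_tF(P_t)-\partial_tF(\pi_t)\|_*\le C\epsilon,\qquad \epsilon=\Lambda/K+Km^{-1/4}.
$$

**A random prompt path.** Let $\bar\pi_t$ be the polygon through the measures $\pi_{k/K}$, with its end nodes replaced by $\pi_{P_0}$ and $\pi_{P_1}$. Then

$$
\|\bar\pi_t-\pi_t\|_1\le2\epsilon/K,\qquad \|\dot{\bar\pi}_t-\dot\pi_t\|_1\le3\epsilon,\qquad \|\dot\pi_t\|_1\le CK .
$$

Each token keeps its prescribed endpoints and samples an independent position from every interior node. Put $a=m^{-1/2}$. On each of the $K$ intervals, rescaled to $u\in[0,1]$, the token waits until an independent uniform time in $[0,1-a]$. It then travels for time $a$ along the curve from (A1) to its next position. Let $\hat\pi_t$ be the resulting empirical measure.

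Let $\phi$ be bounded by one and $1$-Lipschitz. At local time $u$, a token has arrived with probability $u+O(a)$ and is moving with probability at most $2a$. Thus $\hat\pi_t(\phi)$ has mean $\bar\pi_t(\phi)+O(a)$ and variance at most $1/m$.

For $u\in[a,1-a]$, integrating over the departure time gives

$$
\mathbb E\,\partial_t\hat\pi_t(\phi)=\dot{\bar\pi}_t(\phi)/(1-a).
$$

On the remaining set $E$ of times, which has measure $2a$, this mean is $O(K)$. The variance is always at most $2K^2/(am)$. In $L^2$ of the randomness, we obtain

$$
\|\hat\pi_t(\phi)-\pi_t(\phi)\|\le C\epsilon/K,\qquad
\|\partial_t\hat\pi_t(\phi)-\dot\pi_t(\phi)\|\le C(\epsilon+K1_E(t)).\tag{9}
$$

The average token speed is at most $V=\frac K{am}\#\{\text{moving tokens}\}$. This variable has mean at most $2K$ and standard deviation at most $C\epsilon$.

**Passing to the trace.** Fix an image. Let $z=F(\pi_t)$ and $\hat z=F(\hat\pi_t)$, and let $J,\hat J$ be the corresponding Jacobians of $\Phi$. Write $\Phi_z=\Phi(z,\cdot)$. Since $z$ is deterministic, (6), (9), and (A2) show that $\hat z-z$ and $\hat J-J$ have $L^2$ norm at most $C\epsilon/K$. Also $|\dot z|\le CK$.

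By (A2), the time difference quotients of $\hat\pi_t(\Phi_z)$ are uniformly Lipschitz in $z$. For almost every $t$, the derivative therefore exists for all $z$ at once, and it is $BV$-Lipschitz in $z$. Differentiating the equations for $z$ and $\hat z$ gives

$$
-\hat J(\dot{\hat z}-\dot z)=(\hat J-J)\dot z+(\partial_t\hat\pi_t)(\Phi_{\hat z}-\Phi_z)+(\partial_t\hat\pi_t-\dot\pi_t)(\Phi_z).
$$

The first term has $L^2$ norm $O(\epsilon)$. So does the second, because it is at most

$$
BV|\hat z-z|\le2BK|\hat z-z|+2B^2|V-\mathbb EV| .
$$

The third is bounded by (9). Now square, integrate in time, and average over images, using $\|\hat J^{-1}\|\le B$ and $K^2|E|\le2\epsilon^2$. The expected squared error is at most $C\epsilon^2$, so some realization meets the bound. ∎

### B.3 Choosing the scale

**Proof of Theorem 4.2.** For bounded $\lambda$, the path of action at most $B^4$ suffices. Assume $\lambda$ is large and put $\eta=1/\log\lambda$.

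Let $\tilde g$ traverse $g$ during $[\eta,1-\eta]$ by a linear change of time, and extend it by constants to $\mathbb R$. Finitely supported measures are weakly dense, and $\tilde g$ is uniformly continuous. Hence there is a step function $\pi_s$ of finitely supported measures with

$$
\|\tilde g(s)-F(\pi_s)\|_N\le2/\lambda .
$$

We take $\pi_s=\pi_{P_0}$ for $s\le\eta$ and $\pi_s=\pi_{P_1}$ for $s\ge1-\eta$. The residuals in Lemma B.1 then satisfy $\|e(s)\|_N\le2B/\lambda$.

Apply that lemma to $\tilde g$ and average over images. The interval $[\lambda^{-1/16},\lambda^{-1/32}]$ has measure $(\log\lambda)/32$ under $d\sigma/\sigma$. It therefore contains a $\sigma$ with

$$
\|\dot G_\sigma-\dot{\tilde g}_\sigma\|_*^2\le\frac{C\mathcal A[g]}{\log\lambda}+\frac C{\sigma\lambda^2}\le C\,\frac{1+\mathcal A[g]}{\log\lambda}.\tag{10}
$$

At $t=0,1$, Gaussian tails put $\pi_t^\sigma$ and $\tilde g_\sigma(t)$ within $Ce^{-\eta^2/(2\sigma)}\le1/\lambda$ of the prescribed endpoints. Moreover, $\|\ddot\pi^\sigma_t\|_1\le2/\sigma$. Lemma B.2 thus applies with $\Lambda=2\lambda^{1/16}$ and $K=\lceil\lambda^{1/8}\rceil$. Since $\lambda\le m$, it gives a prompt path with

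$$
\|\partial_tF(P_t)-\dot G_\sigma\|_*\le C\lambda^{-1/16}.\tag{11}
$$

Let $\Delta=F(P_1)-F(P_0)$. Convolution does not increase the $L^2(\mathbb R)$ norm. Expanding the square therefore gives

$$
\|T(\dot{\tilde g}_\sigma-\Delta)\|_*^2\le\frac{\mathcal A[Tg]}{1-2\eta}-\|T\Delta\|_N^2+\frac C\lambda
\le\mathcal R[Tg]+C\,\frac{1+\mathcal A[g]}{\log\lambda}.\tag{12}
$$

The triangle inequality and (10)–(12) prove (2). ∎

**Proof of Corollary 4.3.** (a) Prompt paths produce curves in $\mathcal M$, which gives the lower bound. For the upper bound, apply Theorem 4.2 with $\lambda=m$ and $T$ the identity to a minimizing sequence. Its actions may be taken to be at most $B^4$.

(b) For an admissible $g$, we have $g(t)-\bar z(t)=\int_0^1(1_{s\le t}-t)(\dot g(s)-\Delta)\,ds$. Cauchy–Schwarz gives $\|g(t)-\bar z(t)\|_N^2\le\mathcal R[g]/4$, which is the bridge bound of Zheng et al. Hence $\mathcal G_{\rm mix}\ge4\rho^2$.

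Theorem 4.2 with $g=\bar z$ gives the second bound in (3). For the first, repeat each endpoint token many times while keeping $F$ fixed. This increases $m$ and changes neither $\rho$ nor $\mathcal G_{\rm mix}$.

(c) By (b), $\mathcal G_{\rm mix}>0$ exactly when some $\bar z(t)\notin\mathcal M$. By (A3), this means that $0$ lies outside the convex hull of the compact set $\{(\Phi_i(\bar z_i(t),p))_{i\le N}:p\in\Omega\}$. By strict separation, this is equivalent to (4). ∎

## C Proofs of the lower bounds

Each dataset below has four groups of equal weight. A group is a finite distribution with rational probabilities, realized by repeating images, and $\mathbb E$ averages within a group. Given a prompt path, we write $\mathcal R$ for its excess. We may assume that $\mathcal R$ is below a small absolute constant.

*Twins* are two images with the same query, $Z=1$, and $A=1$ or $A=0$. Their outputs differ by $1/(1+\kappa)$, where $\kappa=\pi(e^{q\cdot k})$. In both constructions $\kappa\in[1/2,3/2]$. If each pair in a group has the same $\kappa$ at both endpoints, then

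$$
\int_0^1\mathbb E\,\dot\kappa^2\,dt\le C\mathcal R.\tag{13}
$$

### C.1 Proof of Theorem 4.4

**Tokens and images.** Let $\mathcal D_l$ be the closed dyadic intervals of length $2^{-l}$ in $[0,1]$, and put $D=\lceil2\log_2m\rceil$. The token set consists of a *base* $x\in[0,3]$ at height $r=0$ and a separate *page* $\{(I,x,r):x\in I,\ 0<r\le1\}$ for each $I\in\mathcal D_D$. A token has value $x$. For a union $J$ of dyadic intervals, $1_J$ indicates that the token's page is contained in $J$.

Each image has $Z=1$ and gives token $p$ the attention weight $1+u(p)$, where $u=0$ on the base. The four groups are:

- *Clock:* $u=0$ and $A=0$.
- *Mass:* twins with $u=r/2$.
- *Page:* twins with $u=r(1-r)\sum_I\epsilon_I1_I$, for independent uniform signs $\epsilon_I$.
- *Signal:* $A=0$ and $u=\pm r\psi_k$, with a uniform sign and a uniform $k\in\{0,\dots,D\}$.

Here, with $x_J$ the left endpoint of $J$,

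$$
\psi_k=\frac1{16}\sum_{l=k}^D2^{-(l-k)/2}\sum_{J\in\mathcal D_l}\big(\zeta_J+\zeta'_J\,2^l(x-x_J)\big)1_J .
$$

The coefficients $\zeta_J,\zeta_J'$ are independent and equal $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. Their first four moments are those of a centered Gaussian of variance $1/3$. Always $|u|\le1/2$.

We realize these weights by coordinate queries $q_i=e_i$ and keys $(\log(1+u_i(p)))_{i\le N}$. The token distance is one seventh of the sum of the sup-norm key distance and the value distance. Descending to the base, moving along it, and ascending proves (A1). The head is therefore $B$-regular with $B$ absolute. Each function $r1_I$ equals $16u$ for some signal image, so it is Lipschitz along every prompt path.

**Every waypoint is reachable.** Put $\tau=\pi(x)/2$. The output of an image is

$$
\tau+\frac{A+\pi((x-\tau)u)}{2+\pi(u)}.\tag{14}
$$

Let $\theta=\lfloor m/2\rfloor/m\in[1/3,1/2]$. For $t\in[0,1]$, place a fraction $\theta$ of the tokens at $(I,t,1)$, where $I\ni t$. Place the rest on the base at $t(2-\theta)/(1-\theta)$. Then $\tau=t$, and every output is $t$ plus a constant depending only on the image. The prompts for $t=0,1$ are our endpoints, and the others produce all waypoints.

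**The signal images control every scale.** Fix any prompt path. For a function $\chi$ that is affine on each page, set

$$
\mu(\chi)=\pi(r\chi),\qquad \nu(\chi)=\pi(r(x-\tau)\chi).
$$

Dots on $\mu$ and $\nu$ denote time derivatives with $\chi$ held fixed. For a linear functional $L$ on such functions, define

$$
\|L\|_{(l)}^2=\sum_{J\in\mathcal D_l}\Big(L(1_J)^2+L\big(2^l(x-x_J)1_J\big)^2\Big).
$$

Put $a=\nu(\psi_k)$ and $b=\mu(\psi_k)$. By (14), the two signal outputs exceed the clock output by $h_\pm=\pm a/(2\pm b)$. Both $h_\pm$ vanish at the endpoints. Since

$$
(2\pm b)^2\dot h_\pm=\pm2\dot a+\dot ab-a\dot b,
$$

we have $\dot a^2+a^2\dot b^2\le C(\dot h_+^2+\dot h_-^2)$.

For fixed $k$, the quantities $a,\dot a,\dot b$ are linear forms in the coefficients. The Gaussian fourth-moment identity gives $\mathbb E[a^2\dot b^2]\ge\mathbb E[a^2]\,\mathbb E[\dot b^2]$. Thus, for every $l\ge k$,

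$$
\mathbb E\,\dot a^2\ge c\|\dot\nu\|_{(k)}^2,\qquad
\mathbb E[a^2\dot b^2]\ge c\,2^{-(l-k)}\|\nu\|_{(k)}^2\|\dot\mu\|_{(l)}^2 .
$$

Let $Q(t)$ be the largest of the numbers $\|\dot\nu\|_{(k)}$ and $2^{-(l-k)/2}\|\nu\|_{(k)}\|\dot\mu\|_{(l)}$ over $0\le k\le l\le D$. Summing over $k$ gives

$$
\int_0^1Q^2\,dt\le CD\,\mathcal R.\tag{15}
$$

**Progress without nearby mass is costly.** Fix a time of differentiability at which $\tau\in[0,1]$. Let $J_l$ be the union of the intervals in $\mathcal D_l$ that meet $(\tau-2^{-l},\tau+2^{-l})$, and put $W_l=\mu(1_{J_l})$. The sets $J_l$ are nested. Each of $1_{J_l}$ and $2^l(x-\tau)1_{J_l}$ is a combination, with bounded coefficients, of at most six functions appearing in $\|\cdot\|_{(l)}$.

The mass twins and (13) give $W_0=\mu(1)\ge\theta-C\sqrt{\mathcal R}\ge1/4$. We claim that

$$
W_D<1/8\quad\Longrightarrow\quad|\dot\tau|\le CQ.\tag{16}
$$

Let $l<D$ be the last index with $W_l\ge1/8$. The identity $\dot\nu(1_{J_l})=\dot\mu((x-\tau)1_{J_l})-\dot\tau W_l$ gives

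$$
|\dot\tau|\le C\big(\|\dot\nu\|_{(l)}+2^{-l}\|\dot\mu\|_{(l)}\big).\tag{17}
$$

Since $\sum_{k\le l}(W_k-W_{k+1})\ge1/8$, some $k\le l$ has $W_k-W_{k+1}\ge c2^{-(l-k)/2}$. On pages outside $J_{k+1}$, we have $|x-\tau|\ge2^{-k-1}$. Therefore

$$
C\|\nu\|_{(k)}\ge\nu\big(2^k(x-\tau)1_{J_k}\big)=2^k\pi\big(r(x-\tau)^21_{J_k}\big)\ge c\,2^{-k}2^{-(l-k)/2}.
$$

It follows that $Q\ge c2^{-l}\|\dot\mu\|_{(l)}$. Together with (17), this proves (16).

**Few pages can be used.** Put $y_I=\pi(r(1-r)1_I)$, which is initially zero. The page twins give $\int\|\dot y\|_2^2\,dt\le C\mathcal R$. At most $m$ coordinates of $y$ are nonzero at once, so $\|\dot y\|_1\le\sqrt m\|\dot y\|_2$ almost everywhere.

Call a page *active* if it is the first page or if $y_I$ ever reaches $1/(8m)$. The number of active pages is at most

$$
1+8m\int_0^1\|\dot y\|_1\,dt\le Cm^{3/2}.
$$

By continuity, no token reaches height $1/2$ on an inactive page. Such a page therefore always has $\mu(1_I)\le2y_I\le1/(4m)$.

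Let $E$ be the set of $\tau\in[0,1]$ for which $J_D$ contains no active page. Since $2^D\ge m^2$, we have $|E|\ge1/2$ for large $m$. Whenever $\tau\in E$, we have $W_D\le3/(4m)<1/8$. As $\tau$ travels from $0$ to $1$, (15) and (16) give

$$
\frac12\le\int_0^11_E(\tau)\,\dot\tau\,dt\le C\int_0^1Q\,dt\le C\sqrt{D\mathcal R}.\tag{18}
$$

This proves (a).

For (b), take $D=\lceil\log_2(16\lambda)\rceil$. Retain every sixteenth page, starting from the first, together with the last page. Each waypoint is within $16\cdot2^{-D}\le1/\lambda$ of a reachable one. For a set of $\tau$ of measure at least $1/2$, the set $J_D$ contains no retained page, so $W_D=0$. Thus (18) holds for every $m\ge2$. ∎

### C.2 Proof of Theorem 4.5

**Tokens and endpoints.** Fix a large integer $M$. No constant below depends on it. To each *location* $x\in\{0,1/M,\dots,1\}$, assign two blocks $I_x^1,I_x^2$ of key coordinates. For $0<x<1$, each block has $M$ coordinates, which we call *ordinary*. For $x=0,1$, each block has one coordinate. Take

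$$
\Omega=\Big\{k\ge0:\sum_lk_l\le1\Big\}\times[-1,2],
$$

with the $\ell_1$ metric scaled to diameter one.

Let $\theta=\lfloor m/3\rfloor/m$. The mixed prompt $\pi^x$ has three parts:

- mass $\theta$ spread uniformly over the vertices indexed by $I^1_x$, with value $1$;
- mass $\theta$ spread uniformly over the vertices indexed by $I^2_x$, with value $0$;
- mass $1-2\theta$ at key $0$, with value $(x-\theta)/(1-2\theta)$.

Its mean value is $x$. The measures $\pi^0$ and $\pi^1$ are $m$-token prompts, and they are our endpoints.

**Frequencies and images.** Put $h=m^{-2}$ and $r=\lceil5\log m\rceil$. We have $\int_0^\infty e^{-h\omega}s\sin(\omega s)\,d\omega=s^2/(s^2+h^2)$. Truncate this integral to $[h,h^{-2}]$ and take a Riemann sum in $\log\omega$. This gives a finite set of frequencies $\omega\le m^4$ such that

$$
\Gamma(s):=3\log(1/h)\;\mathbb E_\omega\big[e^{-h\omega}\,\omega s\sin(\omega s)\big]=\frac{s^2}{s^2+h^2}+O(h)\qquad(|s|\le2).\tag{19}
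$$

Every query has coordinates $q_l=\log(1+u_l)$ with $|u_l|\le1/2$. The four groups are:

- *Clock:* $u=0$, $Z=1$, and $A=0$.
- *Mass:* twins with $u_l=1/2$ on the blocks $I_x^2$ and $u_l=0$ elsewhere.
- *Vertex:* twins with $u_l=\epsilon_l/2$ on ordinary coordinates, for independent uniform signs, and $u_l=0$ elsewhere.
- *Signal:* $Z=1/b-1$ and $A=a/b$. With $f_x=a+bx$, set $u_l=\alpha\psi(x)f_x$ on $I^1_x$ and $u_l=\alpha\psi(x)(1-f_x)$ on $I_x^2$.

The signal group is uniform over the frequencies and over

$$
a\in\{0,\tfrac14,\tfrac12\},\qquad b\in\{\tfrac14,\tfrac13,\tfrac12\},\qquad \alpha\in\{\tfrac{j}{8r}:|j|\le r\},
$$

$$
\psi(x)\in\{\cos\omega x,\ \sin\omega x,\ x\cos\omega x,\ x\sin\omega x\}.
$$

The logits lie in $[-1,1]$, and the head is $B$-regular with $B$ absolute.

**The mixed gap is small.** Under $\pi^x$, a signal output equals

$$
\frac{a/b+x+\theta\alpha\psi(x)f_x}{1/b+\theta\alpha\psi(x)}=f_x .
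$$

The clock and mass outputs are also affine in $x$. The vertex outputs are within $O(M^{-1/2})$ of $(A+x)/2$ in root mean square, with equality at $x=0,1$. Thus $\rho\le CM^{-1/2}$. By (3), $\mathcal G_{\rm mix}\le\varepsilon$ once $M$ is large enough.

**Little mass lies near the clock.** Fix a prompt path. Put $\tau=\pi(v)\in[-1,2]$, and let $\mu$ give location $x$ the mass $\pi(\sum_{l\in I^2_x}k_l)$. The clock gives

$$
\int_0^1|\dot\tau-1|\,dt\le C\sqrt{\mathcal R}.
$$

For the mass twins, convexity of $s\mapsto(3/2)^s$ gives $\kappa\le1+\mu(1)/2$. Initially $\kappa=1+\theta/2$, so (13) implies $\mu(1)\ge1/4$ at all times.

For the vertex twins, write $(1+\epsilon/2)^s=\chi_+(s)+\epsilon\chi_-(s)$, where $\chi_\pm(s)=\frac12((3/2)^s\pm2^{-s})$. On $[0,1]$, we have $2^{-s}\le\chi_+(s)\le1$ and $cs\le\chi_-(s)\le Cs$. Convexity also gives $\chi_+(s)\le1-cs$ for $s\le1/2$.

Let $d(k)$ be the sum of those ordinary coordinates of $k$ that are at most $1/2$. Then

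$$
\mathbb E\kappa=\pi\Big(\prod_{l\text{ ordinary}}\chi_+(k_l)\Big)\le1-c\,\pi(d).
$$

Initially $\kappa=1$, so (13) gives $\pi(d)\le C\sqrt{\mathcal R}\le1/8$ at all times.

For ordinary $l$, put $y_l=\mathbb E[\epsilon_l\kappa]$. The same product formula gives $c\pi(k_l)\le y_l\le C\pi(k_l)$. Bessel's inequality and (13) give $\int\|\dot y\|_2^2\,dt\le C$.

Call an ordinary coordinate $l$ *used* if some token ever has $k_l>1/2$. In that case $y_l$ rises from $0$ to at least $2\delta$, where $\delta=c/m$. At most $C/\delta$ coordinates of $y$ exceed $\delta$ at once. Hence

$$
\delta\,\#\{\text{used coordinates}\}\le\int_0^1\sum_l|\dot y_l|\,1_{\{y_l>\delta\}}\,dt\le C\delta^{-1/2},
$$

and at most $Cm^{3/2}$ coordinates are used.

Let $E$ be the $h$-neighborhood of $0$, $1$, and the locations of the used coordinates. Then $|E|\le Cm^{-1/2}$, and $\tau$ spends time at most $|E|+\int|\dot\tau-1|\,dt$ in $E$. At all other times, the mass of $\mu$ within distance $h$ of $\tau$ is at most $\pi(d)\le1/8$. At those times, (19) gives $\mu(\Gamma(x-\tau))\ge1/16-O(h)$. Since $-Ch\le\Gamma\le C$ on $[-2,2]$, we conclude that, for large $m$,

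$$
\int_0^1\dot\tau\;\mu\big(\Gamma(x-\tau)\big)\,dt\ge\frac1{20}.\tag{20}
$$

**The signal outputs reveal Fourier coefficients.** Fix a prompt and all signal parameters except $\alpha$. For complex $|\alpha|\le1/2$, each weight $\prod_l(1+u_l)^{k_l}$ has modulus at most $3/2$ and argument at most $\pi/6$ in absolute value. The output is therefore holomorphic in $\alpha$ and bounded by $C$ on this disc.

Interpolate the output at the $2r+1$ values of $\alpha$ in the dataset. These nodes have modulus at most $1/8$ and lie at distance at least $3/8$ from the boundary circle. By Hermite's remainder formula, the derivatives at $0$ of the output and its interpolant differ by $O(9^{-r})=O(m^{-10})$.

In the derivative of the interpolant, the central node has weight zero. Node $j\ne0$ has a weight of absolute value

$$
\frac{8r}{|j|}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac{8r}{|j|}.
$$

This derivative is thus a linear functional of the outputs, with norm at most $Cr^{3/2}$ for the root-mean-square norm.

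To compute the true derivative, put $\mu_e(x)=\pi(\sum_{l\in I_x^e}k_l)$ and $w_e(x)=\pi(v\sum_{l\in I^e_x}k_l)$ for $e=1,2$, so that $\mu_2=\mu$. The derivative at $\alpha=0$, divided by $b$, equals

$$
\sum_x\psi(x)\big[w_2+(w_1-w_2)f_x-\mu_2f_\tau-(\mu_1-\mu_2)f_xf_\tau\big].
$$

This is a quadratic polynomial in $(a,b)$, so a fixed linear map recovers its coefficients from the nine choices of $(a,b)$. The coefficients of the monomials $a$ and $b$ are, respectively,

$$
\sum_x\psi(x)(w_1-w_2-\mu_2),\qquad \sum_x\psi(x)\big(x(w_1-w_2)-\tau\mu_2\big).
$$

Subtracting the first coefficient for $x\psi$ from the second coefficient for $\psi$ leaves $\mu((x-\tau)\psi)$.

For each frequency, we have therefore found a fixed complex linear functional of its signal outputs, of norm at most $Cr^{3/2}$, whose value along the path is

$$
Y_\omega(t)=\mu\big((x-\tau)e^{i\omega x}\big)+O(m^{-10}).
$$

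At both endpoints the outputs are independent of $\alpha$, so $Y_\omega(0)=Y_\omega(1)=0$. The functional thus annihilates $F(P_1)-F(P_0)$, and

$$
\mathbb E_\omega\int_0^1|\dot Y_\omega|\,dt\le Cr^{3/2}\sqrt{\mathcal R}.\tag{21}
$$

**Conclusion of the proof.** Integrate $Y_\omega\,\partial_te^{-i\omega\tau}$ by parts and take real parts. Since $\omega\le m^4$, this gives

$$
\left|\int_0^1\dot\tau\;\mu\big(\omega(x-\tau)\sin(\omega(x-\tau))\big)\,dt\right|\le\int_0^1|\dot Y_\omega|\,dt+Cm^{-6}.
$$

Average with the weights in (19), and use (20) and (21):

$$
\frac1{20}\le C\log m\,\big(r^{3/2}\sqrt{\mathcal R}+m^{-6}\big).
$$

As $r=\lceil5\log m\rceil$, every prompt path has $\mathcal R\ge c/\log^5m$. ∎
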